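# Frequency Constraints Make Correlated Equilibrium as Hard as Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study games in which each player must keep the frequency of his own actions in a convex legal set, as in the learning model of Du and Lehrer. In a constrained correlated equilibrium no player gains from a replacement of his actions that keeps their frequency legal. We prove two main results.

(i) Every finite game can be enlarged, with the same players and the sole constraint that each action have a minimal frequency, so that the constrained correlated equilibria of the new game are an exact copy of the *Nash* equilibria of the original one.

(ii) Suppose that $n$ players have the same closed convex legal set. If it is a point, a face of the simplex or part of an edge, uncoupled learning reaches an $\varepsilon$-equilibrium in $O(\varepsilon^{-2}\log n)$ rounds. For *every* other legal set there is a constant $\varepsilon>0$ for which every uncoupled procedure needs $2^{\Omega(n)}$ rounds in the worst case. When the legal set is a rational polytope, the same line separates randomized polynomial time from PPAD-completeness in graphical games.

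**JEL classification.** C62, C63, C72, D83

**Keywords.** constrained no-regret, correlated equilibrium, uncoupled dynamics, communication complexity, PPAD

## 1 Introduction

Du and Lehrer [14] consider a decision maker who is penalized whenever the empirical frequency of his actions leaves a prescribed set. One of their examples is a market maker who is obliged to quote sufficiently often. They construct a strategy that has no regret with respect to the legal stationary strategies and commits no violation after a fixed grace period. For a single decision maker, then, no-regret learning survives frequency constraints.

As they point out, a main reason for studying no-regret strategies is their connection to equilibrium. Players who know only their own payoffs can bring the empirical distribution of play close to a correlated equilibrium [15, 18], and they can do so quickly. Reaching a Nash equilibrium takes a number of rounds that is exponential in the number of players [4, 17]. This contrast is a principal argument for correlated equilibrium as a description of adaptive play. We ask whether it survives frequency constraints.

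There are reasons to expect that it does. The constraints are convex and known in advance. Each concerns the actions of one player, so they create no interaction among the players. They also remove deviations, which should make equilibrium easier to sustain.

The answer is nevertheless negative, except in a few cases that we identify completely.

Our first result concerns the equilibrium set. Let the only constraint be that every action is played with frequency at least $\ell$. Given any finite game, we add some actions and some bets between the players. In the resulting game every constrained correlated equilibrium is a product distribution, and these equilibria correspond one-to-one to the Nash equilibria of the given game (Theorem 1). A mediator with an arbitrary correlation device can achieve nothing with it.

Our second result shows that no special choice of constraints is needed. Fix one legal set $K$, common to all players, and suppose as in [14] that it has a non-empty interior. If there are two actions, or if $K$ is the whole simplex, an approximate equilibrium can be learned in $O(\log n)$ rounds, with no violation after a fixed grace period. In every other case, at a constant accuracy that depends only on $K$, every uncoupled procedure needs $2^{\Omega(n)}$ rounds in some game (Theorem 2). Three actions and the rule "do not play the first action more than 99% of the time" are enough. We also classify the legal sets with empty interior, and prove a computational counterpart (Theorem 3).

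Both results have the same cause. A constrained player is sometimes forced to take actions that he dislikes, but he may choose when to take them. Information that would be worthless to an unconstrained player is therefore useful to him. We build games in which, for accounting reasons, information can have almost no value in equilibrium. The mediator is then unable to convey any.

### 1.1 Related literature

Correlated equilibrium is due to Aumann [3]. Constrained versions were studied by Chen *et al.* [12], Bernasconi *et al.* [6] and Boufous *et al.* [8]. We use the definition of [6], specialized to costs that depend only on the player's own action.

It is shown in [6] that the equilibrium set need not be convex. That paper also gives an efficient learning algorithm for the case in which the legality of a deviation does not depend on the distribution of play. This case includes *coarse* equilibria under frequency constraints, whose deviations are the stationary strategies of [14]. It does not include correlated equilibria, because the legality of a replacement depends on the player's own frequencies.

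The closest earlier result is by Bernasconi *et al.* [5]. They prove PPAD-completeness for *coupled* constraints, using constraints that force one player's marginal to equal another's up to an inverse polynomial tolerance. Our constraints are uncoupled. In Theorems 2 and 3 they are also fixed in advance, and all tolerances are constant. Like [5], and like Cai *et al.* [10] before them, we add up incentive inequalities so that zero-sum terms cancel.

Anagnostides and Zheng [2] prove PPAD-hardness and exponential learning lower bounds for information-value-free correlated equilibria. There the absence of information value is part of the solution concept, whereas here it is a consequence of the payoffs. Anagnostides *et al.* [1] prove hardness for correlated equilibria of polynomial support in concave games. Neither of these results concerns frequency constraints.

We measure learning time by communication, following Hart and Mansour [17]. Our lower bound reduces from the fixed point problem of Roughgarden and Weinstein [19]. Its randomized complexity was determined by Ganor *et al.* [16], building on Babichenko and Rubinstein [4].

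### 1.2 The structure of the paper

Section 2 presents the model and an example. Section 3 proves the inequality on which the negative results rest. Section 4 establishes the collapse to Nash equilibrium, and Section 5 classifies the legal sets. Section 6 concludes. Proofs that are not given in the text appear in the Appendix.

## 2 The Model

### 2.1 Games with frequency constraints

**Definition 1.** A *constrained game* consists of players $1,\dots,n$ and, for each player $i$,

- a finite set of actions $A_i$;
- a payoff function $f_i:A_1\times\dots\times A_n\to[0,1]$;
- a non-empty closed convex *legal set* $K_i\subseteq\Delta(A_i)$.

It is a *$K$-game* if $A_i=A$ and $K_i=K$ for every $i$.

Payoffs are extended multilinearly. We write $\mathbb 1_a$ for the unit vector of action $a$. For a distribution $\mu$ over action profiles $\mathbf a$, we denote by $\mu_i$ its marginal on $A_i$.

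A *replacement rule* of player $i$ is a map $\varphi:A_i\to\Delta(A_i)$. It is *legal at $\mu$* if the frequency that it produces is legal, that is, if $\sum_a\mu_i(a)\varphi(a)\in K_i$.

**Definition 2.** A distribution $\mu$ is a *constrained correlated $\varepsilon$-equilibrium* (an *$\varepsilon$-equilibrium*, for short) if for every player $i$, the marginal $\mu_i$ is within $\ell_1$-distance $\varepsilon$ of $K_i$, and

$$\mathbb E_\mu f_i(\varphi(a_i),\mathbf a_{-i})\le \mathbb E_\mu f_i(\mathbf a)+\varepsilon$$

for every rule $\varphi$ that is legal at $\mu$. When $\varepsilon=0$ we call $\mu$ a *constrained correlated equilibrium*.

Without constraints this is the usual correlated equilibrium. Allowing the marginals to be slightly illegal only strengthens our lower bounds.

**Remark 1.** Under a product distribution, a replacement rule earns the same as the mixed action that it produces. Hence a product of legal mixed actions is an $\varepsilon$-equilibrium if and only if each $\mu_i$ is an $\varepsilon$-best reply within $K_i$. In particular, equilibria exist by Kakutani's theorem.

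#### 2.1.1 Uncoupled procedures

Suppose that a $K$-game is played repeatedly and that all actions are observed. An *uncoupled procedure* assigns a strategy to each player. The strategy may depend on $n$, $K$, $\varepsilon$, the player's index and his own payoff function, but not on the payoff functions of the others. Players randomize independently. Their memory and computing power are unlimited.

As in [14], a procedure is *legal* if, after a deterministic grace period, every player's empirical frequency lies in $K$ at all times with probability 1.

**Definition 3.** A procedure *reaches an $\varepsilon$-equilibrium within $T$ rounds* if the following holds in every $n$-player $K$-game. With probability at least $1/2$, there is $t\le T$ such that the empirical distribution of the first $t$ action profiles is an $\varepsilon$-equilibrium.

### 2.2 An illustrative example

A market maker has three actions: staying out ($O$) and two ways of quoting ($L$ and $R$). He may stay out at most half of the time. Quoting pays $0$. Staying out pays $1/2$ in a calm market and $1$ in a turbulent one. The state of the market is chosen by a second player, who is indifferent and unconstrained.

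In one equilibrium the market is calm and the market maker mixes equally between $O$ and $L$. In another it is turbulent and he mixes equally between $O$ and $R$.

The average of these two distributions is not an equilibrium. The market maker can replace $R$ by $O$, and replace $O$ by $L$ with probability $1/2$. He still stays out half of the time, and he gains $\frac14\cdot 1-\frac14\cdot\frac34=\frac1{16}$.

The recommendation $R$ tells him nothing about which action is best, since $O$ is always best. It tells him that the stakes are high. The constraint is what makes this worth knowing.

## 3 Re-timing and the value of a recommendation

Let $\mathbf U_i=(f_i(b,\mathbf a_{-i}))_{b\in A_i}$ be the random payoff vector that player $i$ faces. The deviation in the example generalizes as follows.

**Lemma 1.** *Let $\mu$ be an $\varepsilon$-equilibrium and let $q\in K_i$. Let $\alpha:A_i\to\mathbb R$ take values in an interval of length $1$. Let $\beta\in\mathbb R^{A_i}$ satisfy $\sum_b\beta_b=0$ and $|\beta_b|\le q_b$ for every $b$. Then*

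$$\big|\mathrm{Cov}_\mu\big(\alpha(a_i),\ \beta\cdot\mathbf U_i\big)\big|\ \le\ \mathbb E_\mu\big[\mathbf U_i\cdot(\mathbb 1_{a_i}-q)\big]+\varepsilon. \tag{1}$$

*Proof.* Define $\varphi^{\pm}(a)=q\pm(\alpha(a)-\mathbb E\alpha(a_i))\beta$. These are probability vectors and their average under $\mu_i$ is $q$, so both rules are legal. The expected payoff of $\varphi^\pm$ is $q\cdot\mathbb E\mathbf U_i\pm\mathrm{Cov}(\alpha(a_i),\beta\cdot\mathbf U_i)$. By Definition 2 it is at most $\mathbb E[\mathbf U_i\cdot\mathbb 1_{a_i}]+\varepsilon$. □

When $\varepsilon=0$ we may take $q=\mu_i$. The right-hand side of Eq. (1) is then

$$V_i:=\mathbb E_\mu f_i-\mathbb E_{\mu_i\otimes\mu_{-i}}f_i\ \ge 0. \tag{2}$$

This is the *value of the recommendation*: what player $i$ would lose by drawing his action independently, with the same frequencies.

## 4 Collapse to Nash equilibrium

The *floor* $\ell>0$ is the constraint $K_i=\{p\in\Delta(A_i):\ p_a\ge\ell\text{ for all }a\}$.

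**Theorem 1.** *Let $G$ be a finite game with $n\ge2$ players and strategy sets $S_i$. There are action sets $A_i\supseteq S_i$ with the following property. For every floor $0<\ell<1/\max_i|A_i|$ there are payoffs for which the constrained correlated equilibria are exactly the products $\mu_1\otimes\dots\otimes\mu_n$ with*

$$\mu_i=\ell\mathbf 1+(1-\ell|A_i|)\,x_i, \tag{3}$$

*where $(x_1,\dots,x_n)\in\prod_i\Delta(S_i)$ is a Nash equilibrium of $G$.*

Here $\mathbf 1$ is the all-ones vector, and $x_i$ is extended by zero outside $S_i$.

### 4.1 The main idea of the proof

Consider two players. We give Player 2 additional actions, each of which is a bet on the action of Player 1. A successful bet is paid by Player 1. Betting carries a fee that makes it unattractive, but the floor forces Player 2 to place every bet occasionally.

If his recommendation were correlated with the action of Player 1, he could use it to time his bets. By Lemma 1, $V_2$ must then be at least proportional to the amount of correlation. On the other hand, the bets are zero-sum and contribute nothing to $V_1+V_2$. This sum comes only from $G$, which is played for much smaller stakes. Since $V_1\ge 0$, there can be no correlation at all.

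With more players, pairwise independence is not enough. We use bets on longer and longer lists of actions, with rapidly decreasing stakes.

### 4.2 The proof of Theorem 1

**The actions.** Let $A_1=S_1$. For $i<j$ let $B_{ij}$ be a copy of $A_i\times\dots\times A_{j-1}$, and let $A_j$ be the disjoint union of $S_j,B_{1j},\dots,B_{j-1,j}$. The elements of $B_{ij}$ are called *bets*. Define $W_{ij}(\mathbf a)=1$ if $a_j$ is the bet $(a_i,\dots,a_{j-1})\in B_{ij}$, and $W_{ij}(\mathbf a)=0$ otherwise.

**The payoffs.** For $a\in A_j$ define $\xi_j(a)\in\mathbb R^{S_j}$ by

$$\xi_j(a)_s=\frac{1\{a=s\}-\ell}{1-\ell|A_j|}.$$

All the bets of player $j$ have the same $\xi_j$, and under Eq. (3) the expectation of $\xi_j$ is $x_j$. Let $u_k$ be the multilinear payoff function of player $k$ in $G$. For $\eta\in(0,1]$, to be chosen later, put

$$f_k(\mathbf a)=-1\{a_k\notin S_k\}+\sum_{i<k}\eta^{k-i}W_{ik}(\mathbf a)-\sum_{j>k}\eta^{j-k}W_{kj}(\mathbf a)+\eta^n u_k\big(\xi_1(a_1),\dots,\xi_n(a_n)\big). \tag{4}$$

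An affine rescaling brings these payoffs into $[0,1]$ without changing the equilibria, so we work with Eq. (4) directly.

**Every equilibrium is a product.** Let $\mu$ be a constrained correlated equilibrium and let $V=\sum_kV_k$. For $i\le j$, denote by $\mu_{[i,j]}$ the marginal on players $i,\dots,j$, and put

$$d_{ij}=\|\mu_{[i,j]}-\mu_i\otimes\dots\otimes\mu_j\|_1 .$$

In this section $C$ denotes constants that depend on $G$ and $\ell$, but not on $\eta$ or $\mu$.

**Lemma 2.** *For all $i\le j$, $\ \eta^{j-i}d_{ij}\le CV$.*

We now bound $V$ from above, term by term. The fee in Eq. (4) depends only on the player's own action, so it contributes nothing to $V_k$.

The term $W_{ij}$ enters $f_j$ and $f_i$ with opposite signs. Its expectation under $\mu$ therefore cancels, and its contribution to $V$ is

$$\eta^{j-i}\Big(\mathbb E_{\mu_i\otimes\mu_{[i+1,j]}}W_{ij}-\mathbb E_{\mu_{[i,j-1]}\otimes\mu_j}W_{ij}\Big)\le\eta^{j-i}\,(d_{i+1,j}+d_{i,j-1})\le C\eta V .$$

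The first inequality compares both expectations with the one under $\mu_i\otimes\dots\otimes\mu_j$. The second is Lemma 2, applied to two intervals that are shorter by one.

Finally, $\|\mu-\mu_k\otimes\mu_{-k}\|_1\le2d_{1n}$. Thus the last term of Eq. (4) contributes at most $C\eta^nd_{1n}\le C\eta V$.

Altogether $0\le V\le C\eta V$. For $\eta<1/C$ we obtain $V=0$. By Lemma 2, $d_{1n}=0$, so $\mu$ is a product.

**The product equilibria.** For small $\eta$ the fee outweighs all other terms, and every bet of player $k$ is strictly dominated by every action in $S_k$. Hence every best reply within $K_k$ gives each bet probability exactly $\ell$. That is, it has the form (3) for some $x_k\in\Delta(S_k)$.

When all players independently use mixed actions of this form, $\mathbb EW_{ij}=\ell$ for all $i<j$, and the expected fees do not depend on $x$. The payoff of player $k$ is then a constant plus $\eta^nu_k(x)$. By Remark 1, the product is an equilibrium if and only if $x$ is a Nash equilibrium of $G$. □

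**Corollary 1.** *Finding an exact constrained correlated equilibrium of a two-player game with rational payoffs and a rational floor is PPAD-complete. There is a three-player game with rational payoffs and a rational floor whose constrained correlated equilibrium is unique and irrational.*

*Proof.* Let $n=2$, let the payoffs of $G$ lie in $[0,1]$, and take $\ell=1/(2|A_2|)$. All the constants $C$ above and in the proof of Lemma 2 are polynomial in $|A_2|=|S_1|+|S_2|$. Theorem 1 is thus a polynomial reduction from bimatrix Nash equilibrium, which is PPAD-complete [11].

Conversely, by Remark 1 it suffices to solve the bimatrix game whose pure strategies are the $|A_i|$ vertices of $K_i$.

For the second claim, apply Theorem 1 with rational $\ell$ and $\eta$ to a rational three-player game whose unique Nash equilibrium is irrational [9]. □

## 5 A dichotomy for legal sets

We now fix the action set $A$ and the legal set $K$, and let the number of players grow. Let $A'$ be the set of actions that have positive probability at some point of $K$.

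**Definition 4.** The set $K$ is *simple* if it is a single point, or $K=\Delta(A')$, or $|A'|=2$.

A legal set with a non-empty interior is simple only if it imposes no constraint or there are just two actions.

**Theorem 2.** *Let $K\subseteq\Delta(A)$ be non-empty, closed and convex.*

*(i) If $K$ is simple, then for every $n$ and $\varepsilon\in(0,1]$ some uncoupled procedure reaches an $\varepsilon$-equilibrium within $C_K\,\varepsilon^{-2}\log(2n)$ rounds. Unless $K$ is a single point, this procedure is legal, with a grace period that depends only on $K$.*

*(ii) If $K$ is not simple, there are $\varepsilon_K,c_K>0$ such that for all large $n$, no uncoupled procedure, legal or not, reaches an $\varepsilon_K$-equilibrium within $2^{c_Kn}$ rounds.*

A game is *graphical of degree $d_0$* if each payoff depends on the actions of at most $d_0$ other players and is given by a table. In the next theorem, as in [5], a distribution is presented as a mixture of product distributions. A history of play is a special case.

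**Theorem 3.** *Let $K$ be a non-empty polytope with rational vertices. If $K$ is simple, then for every fixed $\varepsilon>0$ an $\varepsilon$-equilibrium of a graphical $K$-game can be found in randomized polynomial time. Otherwise, there are constants $\varepsilon>0$ and $d_0$ for which finding one in graphical $K$-games of degree $d_0$ is PPAD-complete.*

The geometry of $K$ enters only through the following lemma. It provides a direction $c$ in which the constraint binds, and a direction $v$ along which one can move while staying almost on the supporting hyperplane.

**Lemma 3.** *Suppose that $K$ is not simple. There are $p^*\in K$ with support $A'$, and orthonormal vectors $c,v\in\mathbb R^A$ that are supported on $A'$ and whose coordinates sum to zero, such that:*

*(a) $c\cdot(p-p^*)\le0$ for every $p\in K$;*

*(b) for every $\gamma>0$ there is $q^1\in K$ with $q^1\ge p^*/2$ such that $r:=v\cdot(q^1-p^*)>0$ and $c\cdot(q^1-p^*)\ge-\gamma r$.*

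The heart of the argument is a group of players that receives a *random* input and displays its *expectation*.

**Lemma 4.** *Suppose that $K$ is not simple, and let $\delta\in(0,1]$. There are $\varepsilon>0$, a group of $M$ players with legal set $K$, and an affine function $\theta$ of the group's action shares, with the following property. The payoffs of the group lie in $[0,1]$ and depend only on its actions and on an input $g\in[0,1]$. In any constrained game that contains the group, and in which $g$ is a function of the actions of the other players, every $\varepsilon$-equilibrium satisfies*

$$\mathbb E\,(\theta-\mathbb Eg)^2\le\delta^2 .$$

### 5.1 The main idea of the proof

For small $\delta$, Lemma 4 would be false for unconstrained players. The mediator could average an equilibrium in which $g=0$ with one in which $g=1$. The display $\theta$ would then follow $g$ and stay far from $\mathbb Eg=1/2$.

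The example of Section 2.2 shows how a constraint prevents this. We let the group's position $\theta$ in direction $v$ determine the stakes in direction $c$. If $\theta$ fluctuates, each member's recommendation says something about the stakes. By Lemma 1, the recommendations must then have a value at least proportional to the variance of $\theta$.

We add a second payoff term that cancels the first in the group's total, so that no such value is available. Hence $\theta$ is almost deterministic. A third, weak term pulls $\theta$ towards $g$, and an almost deterministic quantity can respond only to the mean of $g$.

By feeding the displays of such groups into one another, we force every equilibrium to exhibit an approximate fixed point of a given Lipschitz map.

### 5.2 The proof of Lemma 4

Take $p^*,c,v$ from Lemma 3 and set

$$\kappa=\tfrac12\min_{a\in A'}p^*_a,\qquad \eta=2\kappa\delta^2,\qquad\gamma=\eta\delta^2/12 .$$

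Note that $\gamma\le\eta\le1$. Take $q^1$ and $r$ from Lemma 3(b). Put $B=1+6/r$ and $\zeta=6/(rM)$. Choose $M$ large and $\varepsilon$ small so that

$$\varepsilon+2B\varepsilon+3\zeta\le\gamma r. \tag{5}$$

**The payoffs.** Let $y=\frac1M\sum_j\mathbb 1_{a_j}$ be the action shares of the group. Define

$$\theta=\frac{v\cdot(y-p^*)}r,\qquad\nu=\frac{c\cdot(y-p^*)}r,\qquad \mathbf U=\theta\,c+\big(\eta(g-\theta)-\nu\big)\,v .$$

Since $|\theta|,|\nu|\le2/r$, we have $\|\mathbf U\|_\infty\le B$.

Let $\mathbf U^j$ be the same vector, computed after replacing $a_j$ by a fixed action. It does not depend on $a_j$. The replacement changes $\theta$ and $\nu$ by at most $2/(rM)$ each, so $\|\mathbf U^j-\mathbf U\|_\infty\le\zeta$. The payoff of member $j$ is $(B+\mathbf U^j\cdot\mathbb 1_{a_j})/(2B)$.

**The incentive inequality.** Fix an $\varepsilon$-equilibrium. Write

$$x=\mathbb Eg,\qquad \sigma^2=\mathrm{Var}\,\theta,\qquad R^2=\mathbb E(\theta-x)^2 .$$

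Let $q=p^*+x(q^1-p^*)$. Then $q\in K$ and $q\ge p^*/2$. Moreover, $v\cdot(q-p^*)=rx$ and $c\cdot(q-p^*)=r\nu_q$ for some $\nu_q\in[-\gamma,0]$.

Apply Lemma 1 to member $j$ with this $q$, with $\alpha(a)=v_a/2$ and with $\beta=\kappa c$. After multiplying by $2B$ we get

$$\mathrm{Cov}\big(\alpha(a_j),\beta\cdot\mathbf U^j\big)\le\mathbb E\big[\mathbf U^j\cdot(\mathbb 1_{a_j}-q)\big]+2B\varepsilon .$$

Replacing $\mathbf U^j$ by $\mathbf U$ changes the left-hand side by at most $\zeta$, because $\|\beta\|_1\le1$. It changes the right-hand side by at most $2\zeta$. Now $\beta\cdot\mathbf U=\kappa\theta$, and the average of $\alpha(a_j)$ over $j$ is $r\theta/2$ plus a constant. Averaging over the members therefore gives

$$\frac{\kappa r}2\,\sigma^2\le\mathbb E\big[\mathbf U\cdot(y-q)\big]+2B\varepsilon+3\zeta. \tag{6}$$

**The cancellation.** At every action profile,

$$\frac{\mathbf U\cdot(y-q)}r=\theta(\nu-\nu_q)+\big(\eta(g-\theta)-\nu\big)(\theta-x)=x\nu-\nu_q\theta+\eta(g-\theta)(\theta-x).$$

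We bound the expectations of the three terms.

- Each member's marginal is within $\varepsilon$ of $K$. By Lemma 3(a), $x\,\mathbb E\nu\le\varepsilon/r$.
- Since $|\mathbb E\theta|\le1+R$, we have $-\nu_q\,\mathbb E\theta\le\gamma(1+R)$.
- Since $\mathrm{Var}\,g\le1/4$, we have $\mathbb E[(g-\theta)(\theta-x)]=\mathrm{Cov}(g,\theta)-R^2\le\sigma/2-R^2$.

Substituting into Eq. (6) and using Eq. (5),

$$\eta R^2\le\frac{\eta\sigma}2-\frac{\kappa\sigma^2}2+\gamma(2+R)\le\frac{\eta^2}{8\kappa}+3\gamma+\frac{\eta R^2}2 .$$

The last step uses $R\le(1+R^2)/2$ and $\gamma\le\eta$. Hence $R^2\le\frac\eta{4\kappa}+\frac{6\gamma}\eta=\delta^2$. □

### 5.3 The proof of Theorem 2

Part (i) is proved in the Appendix. For part (ii), let $\|z\|=(\frac1d\sum_kz_k^2)^{1/2}$ be the normalized Euclidean norm on $\mathbb R^d$, and let $[z]$ be the coordinatewise projection onto $[0,1]^d$. We use the following result.

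**Theorem 4** ([16, Theorem 1.2]). *There are constants $\lambda,\varepsilon_0>0$ and dimensions $d'=O(d)$ for which the following problem has randomized communication complexity $2^{\Omega(d)}$. Alice holds $F:[0,1]^d\to[0,1]^{d'}$ and Bob holds $H:[0,1]^{d'}\to[0,1]^d$. Both maps are $\lambda$-Lipschitz in the normalized Euclidean norms. Alice and Bob must find $x$ with $\|H(F(x))-x\|\le\varepsilon_0$.*

**The game.** Apply Lemma 4 with $\delta=\min\{1,\varepsilon_0/(1+\lambda+2\lambda^2)\}$, and let $\varepsilon_K$ be the resulting $\varepsilon$. Both $\varepsilon_K$ and $M$ depend only on $K$.

Form $d$ groups that belong to Bob, with displays $X\in\mathbb R^d$, and $d'$ groups that belong to Alice, with displays $Y\in\mathbb R^{d'}$. The inputs of Alice's groups are the coordinates of $F([X])$. The inputs of Bob's groups are the coordinates of $H([Y])$.

Given a large $n$, take $d=\Omega(n)$ with $M(d+d')\le n$. The remaining players have payoff zero and belong to Alice.

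**Every equilibrium reveals a fixed point.** Fix an $\varepsilon_K$-equilibrium, and let $x^0=\mathbb EH([Y])$ and $y^0=\mathbb EF([X])$. Averaging Lemma 4 over the coordinates gives $\mathbb E\|X-x^0\|^2\le\delta^2$ and $\mathbb E\|Y-y^0\|^2\le\delta^2$.

Projection does not increase the distance to a point of the cube. Therefore

$$\|y^0-F(x^0)\|\le\lambda\delta,\qquad\|x^0-H(y^0)\|\le\lambda\delta ,$$

and so $\|x^0-H(F(x^0))\|\le(\lambda+\lambda^2)\delta$.

The point $\hat x=[\mathbb EX]$ is determined by the players' marginals, and $\|\hat x-x^0\|\le\delta$. Hence

$$\|\hat x-H(F(\hat x))\|\le(1+\lambda+2\lambda^2)\delta\le\varepsilon_0 .$$

**The simulation.** Suppose that an uncoupled procedure reaches an $\varepsilon_K$-equilibrium within $T$ rounds. Alice and Bob each know the payoffs of their own players. They can therefore simulate the procedure by exchanging these players' actions, at a cost of $O(n)$ bits per round.

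After each round, each of them also announces whether the empirical distribution satisfies Definition 2 for his or her players. When both say that it does, they output $\hat x$.

An output is always correct, and one is produced with probability at least $1/2$. A constant number of repetitions makes the failure probability as small as desired. By Theorem 4, $nT=2^{\Omega(n)}$, which proves part (ii). □

### 5.4 The proof of Theorem 3

If $K$ is simple, we simulate the procedure of Theorem 2(i).

For membership in PPAD, consider the graphical game whose pure strategies are the vertices of $K$. Finding an approximate Nash equilibrium of it is in PPAD [13], and Remark 1 applies.

For hardness we use a theorem of Rubinstein [20]: for some constant $\varepsilon^*\in(0,1)$, finding an $\varepsilon^*$-Nash equilibrium is PPAD-hard in polymatrix games of degree at most three, with two actions per player and edge payoffs in $[0,1]$.

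In such a game let $x_k$ be the probability that player $k$ plays action 1, and let $D_k(x)$ be his advantage from action 1 over action 0. The function $D_k$ is affine in at most three other coordinates, with coefficients in $[-2,2]$, and $|D_k|\le3$. Put

$$\tau=\varepsilon^*/3,\qquad F_k(x)=\big[\tfrac12+D_k(x)/\tau\big].$$

If $|x_k-F_k(x)|\le\tau$ for every $k$, then $x$ is an $\varepsilon^*$-Nash equilibrium. Indeed, either $|D_k(x)|\le\tau/2$, or $F_k(x)$ is the pure best reply and player $k$ loses at most $3\tau$.

Apply Lemma 4 with $\delta=\tau^2/20$. Replace each player $k$ by a group with display $\theta_k$ and input $F_k([\theta])$. This is a graphical $K$-game of degree at most $4M$.

In an $\varepsilon$-equilibrium let $x^0_k=\mathbb EF_k([\theta])$. Then $\mathbb E|\theta_k-x_k^0|\le\delta$ for every $k$, and so $|x^0_k-F_k(x^0)|\le6\delta/\tau$. From the marginals we compute a rational point $\hat x$ of the cube that is within $2\delta$ of $x^0$ in every coordinate. It satisfies

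$$|\hat x_k-F_k(\hat x)|\le2\delta+18\delta/\tau\le\tau .$$

Finally, the payoff tables have constant size and can be rounded in polynomial time to rationals, with error at most $\varepsilon/4$. An $\varepsilon/2$-equilibrium of the rounded game is an $\varepsilon$-equilibrium of the exact one. □

## 6 Conclusions and Open Problems

### 6.1 Contributions

Frequency constraints leave the individual guarantee of no-regret learning intact [14], but they destroy the advantage of correlated equilibrium over Nash equilibrium.

Under minimal-frequency rules, the set of constrained correlated equilibria can be a copy of the Nash equilibrium set of any finite game. Under any fixed legal set that is not simple, reaching an approximate equilibrium of sufficiently small constant error takes exponential time in the worst case. Legal sets that are simple allow logarithmic time.

The lower bound holds even for players who may violate the constraints while they learn. The obstacle therefore lies in the equilibrium concept and cannot be removed by a more lenient penalty.

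### 6.2 Open Problems

**The accuracy threshold.** The constant $\varepsilon_K$ in Theorem 2 is small, and we have not tried to optimize it. What is the best accuracy that can be reached in polynomial time for a given $K$?

**Smaller exact embeddings.** In Theorem 1 the number of actions is polynomial in the size of $G$ when $n$ is fixed, but doubly exponential in $n$. Is there an exact collapse of polynomial size for all $n$?

**Structured games.** Our games are designed to be hard. Are there natural classes, such as congestion games with quotas, in which legal uncoupled learning is fast for every legal set?

## 7 Appendix

**Proof of Lemma 2.** For $i<k$ let $e_{ik}=\|\mu_{[i,k]}-\mu_{[i,k-1]}\otimes\mu_k\|_1$. By the triangle inequality and $\eta\le1$,

$$\eta^{j-i}d_{ij}\le\sum_{k=i+1}^j\eta^{k-i}e_{ik}. \tag{7}$$

It suffices to show that $\eta^{k-i}e_{ik}\le CV$ for all $i<k$. We use downward induction on $k$. By Eq. (7), the induction hypothesis gives $\eta^{j-k}d_{kj}\le CV$ for every $j>k$. For $k=n$ there is no such $j$.

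Fix $i<k$ and write $Z=(a_i,\dots,a_{k-1})$. For $a\in A_k$ and $b\in B_{ik}$ let

$$\chi(a,b)=\mathrm{Cov}\big(1\{a_k=a\},1\{Z=b\}\big).$$

Then $e_{ik}=\sum_{a,b}|\chi(a,b)|$ and $\sum_b\chi(a,b)=0$.

For two distinct bets $b,b'\in B_{ik}$, Eq. (4) gives

$$f_k(b,\mathbf a_{-k})-f_k(b',\mathbf a_{-k})=\eta^{k-i}\big(1\{Z=b\}-1\{Z=b'\}\big)-\sum_{j>k}\eta^{j-k}h_j(a_{k+1},\dots,a_j),$$

where $|h_j|\le1$. Taking marginals does not increase $\ell_1$-distances, so

$$\big|\mathrm{Cov}(1\{a_k=a\},h_j)\big|\le\|\mu_{[k,j]}-\mu_k\otimes\mu_{[k+1,j]}\|_1\le d_{kj}+d_{k+1,j}\le2d_{kj}.$$

Apply Lemma 1 with $q=\mu_k$, with $\alpha$ the indicator of $a$, and with $\beta=\ell(\mathbb 1_b-\mathbb 1_{b'})$. The floor makes this choice of $\beta$ admissible. Since $V_k\le V$, we obtain

$$\eta^{k-i}|\chi(a,b)-\chi(a,b')|\le V/\ell+2\sum_{j>k}\eta^{j-k}d_{kj}\le CV .$$

Averaging over $b'$ gives $\eta^{k-i}|\chi(a,b)|\le CV$. Summing over $a$ and $b$ completes the induction. □

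**Proof of Lemma 3.** Let $E$ be the space of vectors supported on $A'$ whose coordinates sum to zero. Since $K$ is not simple, $\dim E\ge2$.

Let $\Delta^\circ$ be the relative interior of $\Delta(A')$. The set $K\cap\Delta^\circ$ is non-empty by convexity, and it is closed in $\Delta^\circ$. It is not all of $\Delta^\circ$, because $K$ is closed and $K\ne\Delta(A')$. As $\Delta^\circ$ is connected, this set is not open. Hence it contains a point $p^*$ that is not interior to $K$ in $p^*+E$.

Let $Q\subseteq E$ be the closure of the cone generated by $K-p^*$. A supporting hyperplane at $p^*$ shows that $Q\ne E$. Also $Q\ne\{0\}$, because $K$ is not a point. The unit sphere of $E$ is connected, so $Q$ has a boundary point $v$ of norm one.

Let $c\in E$ be a unit outer normal to $Q$ at $v$. Since $Q$ is a cone, $c\cdot v=0$ and $c\cdot w\le0$ for all $w\in Q$. This gives (a).

For (b), approximate $v$ by vectors $w=s(q-p^*)$ with $s>0$ and $q\in K$. Then $v\cdot w\to1$ and $c\cdot w\to0$. For a close enough approximation, $v\cdot w>0$ and $c\cdot w\ge-\gamma\,v\cdot w$. Take $q^1=(p^*+q)/2$. □

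To prove Theorem 2(i) we need one more lemma. When there are two actions, $0$ and $1$, we identify $K$ with an interval $[l,h]$ of frequencies of action 1. We denote by $D_t\in[-1,1]$ the advantage of action 1 over action 0 in round $t$.

**Lemma 5.** *Let $l<h$ and $T\ge(h-l)^{-2}$. One can choose $x_t\in[0,1]$ as a function of $D_1,\dots,D_{t-1}$ so that the following holds for every sequence $(D_t)$. The sum $S_t=\sum_{s\le t}x_s$ lies in $[lt,ht]$ for all $t\le T$. Moreover, let $p$, $\bar D$ and $\bar P$ be the averages of $x_t$, $D_t$ and $x_tD_t$ over the $T$ rounds, and let $\rho=2/\sqrt T$. Then*

*(a) $\bar P\ge\max\{0,\bar D\}-\rho$; or*

*(b) both $\bar P$ and $p\bar D$ are at least $\max\{l\bar D,h\bar D\}-\rho$.*

*Proof.* Let $m=(l+h)/2$ and $\pi(z)=[m+z/\sqrt T]$. Let $\pi_K(z)$ be the projection of $\pi(z)$ onto $[l,h]$. Put $Z_t=\sum_{s\le t}D_s$.

Call round $t$ *blocked* if $\pi(Z_{t-1})\notin[l,h]$ and, in addition, either round $t-1$ was blocked or $S_{t-1}+\pi(Z_{t-1})\notin[lt,ht]$. Play $x_t=\pi_K(Z_{t-1})$ in blocked rounds and $x_t=\pi(Z_{t-1})$ in the others. By induction, $S_t\in[lt,ht]$.

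Let $\Phi(z)=\int_0^z\pi$ and $\Phi_K(z)=\int_0^z\pi_K$. Then $\Phi_K\le\Phi$, with equality whenever $\pi(z)\in[l,h]$. Also,

$$\Phi(z)\ge\max\{0,z\}-\sqrt T,\qquad\Phi_K(z)\ge\max\{lz,hz\}-\sqrt T .$$

Let $\Psi_t$ be $\Phi_K$ if round $t$ is blocked, and $\Phi$ otherwise. We have $x_t=\Psi_t'(Z_{t-1})$, and $\Psi_t'$ is $1/\sqrt T$-Lipschitz. Thus

$$x_tD_t\ge\Psi_t(Z_t)-\Psi_t(Z_{t-1})-\frac1{2\sqrt T}.$$

A run of blocked rounds ends only at a point where $\Phi=\Phi_K$. Hence $\Psi_{t+1}(Z_t)\le\Psi_t(Z_t)$ for every $t$, and summation gives

$$T\bar P\ge\Psi_T(Z_T)-\sqrt T/2 .$$

If round $T$ is not blocked, this implies (a). If it is blocked, this implies the first half of (b).

In the latter case, $\pi$ stays on one side of $[l,h]$ throughout the final blocked run, because it moves by at most $h-l$ in a round. Suppose that it is above $h$; the other case is symmetric. In the first round of the run $ht-1<S_t\le ht$, and $S_t-ht$ is constant afterwards. So $0\le h-p<1/T$. Moreover $Z_{T-1}>0$, so $\bar D>-1/T$. These two facts give the second half of (b). □

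**Proof of Theorem 2(i).** Implicit constants depend only on $K$. Let $T$ be a sufficiently large multiple of $\varepsilon^{-2}\log(2n)$, rounded up to a perfect square.

*The case $K=\Delta(A')$.* Each player uses the strategy of [7] on $A'$. Against every sequence of payoff vectors, its mixed actions have regret $O(\sqrt T)$ with respect to every map $A'\to A'$. By Azuma's inequality and a union bound, with probability at least $1/2$ all realized regrets of all players are $O(\sqrt{T\log(2n)})$. On $A'$, every legal replacement rule agrees with a mixture of such maps at all actions that were played. No violation ever occurs.

*The case $K=\{p\}$.* Each player draws from $p$ in every round. Apply Azuma's inequality to the sums over $t$ of $1\{a_{i,t}=a\}-p_a$ and of $(1\{a_{i,t}=a\}-p_a)f_i(b,\mathbf a_{-i,t})$, for all $i,a,b$. With probability at least $1/2$ they are all $O(\sqrt{T\log(2n)})$. Then, up to $O(\sqrt{\log(2n)/T})$, every marginal equals $p$, and both the actual play and every legal rule earn the same as the stationary strategy $p$.

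*The case $|A'|=2$ and $K=[l,h]$ with $l<h$.* We first show that either conclusion of Lemma 5 bounds the gain from every legal rule. Suppose that a rule plays 1 with probability $\varphi_1$ after 1 and $\varphi_0$ after 0. It produces the frequency $q=p\varphi_1+(1-p)\varphi_0\in K$, and its gain is

$$\varphi_0(\bar D-\bar P)-(1-\varphi_1)\bar P\;=\;(q-p)\bar D-(1-\varphi_1+\varphi_0)(\bar P-p\bar D). \tag{8}$$

Under (a), the left-hand side is at most $2\rho$. Under (b), since $p,q\in K$, the right-hand side is at most $3\rho$.

To obtain legal realized play we use the three-block scheme of [14]. Let $m=(l+h)/2$. The *regular sequence* is the one that has $\lfloor mt\rfloor$ ones among its first $t$ terms. Put

$$w=\sqrt{2T\log(8n)},\qquad t_0=\Big\lceil\frac{2(w+3)}{h-l}\Big\rceil .$$

Each player proceeds as follows.

1. He plays the regular sequence for $t_0$ rounds.
2. For the next $T$ rounds he plays $a_t=1$ with the probability $x_t$ of Lemma 5. He stops early if $|\sum_{s\le t}(a_s-x_s)|$ reaches $w$.
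3. He plays the regular sequence forever.

During the first block his frequency is legal from time $2/(h-l)$ on. At any later time $t$, his number of ones differs by at most $w+3$ from the fractional count, in which each regular round counts $m$ and each round of the second block counts $x_t$. The fractional count lies in $[lt,ht]$, at a distance of at least $t_0(h-l)/2\ge w+3$ from both ends. So the procedure is legal.

The sums $\sum(a_t-x_t)$ and $\sum(a_t-x_t)D_t$ over the second block are martingales with increments bounded by 1. By the maximal form of Azuma's inequality, each reaches $w$ in absolute value with probability at most $1/(4n)$. Thus, with probability at least $1/2$, this happens for no player.

On that event nobody stops early. The realized values of $p$, $\bar D$ and $\bar P$ over the first $t_0+T$ rounds then differ from those in Lemma 5 by $O((t_0+w)/T)$. They therefore satisfy (a) or (b) with $\rho=O(\sqrt{\log(2n)/T})\le\varepsilon/3$. By Eq. (8), the empirical distribution is an $\varepsilon$-equilibrium. □
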